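# THE OPTIMAL GAIN OF RECURSIVE ESTIMATION AS A CONSEQUENCE OF ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

A short proof is given of Markl's theorem on the globally optimal non-random gains of standard and normalized stochastic approximation. The inputs are white and gaussian, the noise is independent of them, and the normalized algorithm is considered in dimension $n>2$. One induction, common to both algorithms, shows that the optimal error is orthogonal to every admissible correction. Optimality at all times is then the theorem of Pythagoras.

## 1. INTRODUCTION

The accuracy of a stochastic approximation algorithm after finitely many steps depends on its whole sequence of gains. Markl [1, Theorems 5.1 and 3.2] proved that, for a linear system with white gaussian inputs and independent white noise, a single non-random sequence minimizes the mean squared error at all times simultaneously. He found a closed recursion for this sequence, both for standard stochastic approximation (SSA, also called LMS) and for normalized stochastic approximation (NSA, also called NLMS).

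The normalized algorithm has been studied again in other settings. Slock [2] gave an optimal gain sequence for white inputs within a simplified model of the input vectors. Marshall and Mickelin [3] optimized an error bound for the randomized Kaczmarz method, and their bound is exact for isotropic row directions. Whiting [4] carried their schedule over to inconsistent least-squares problems. The auxiliary recursion (4.5) below appears in [3, 4] for the normalized algorithm.

The proofs in [1] and [3] share a plan: derive a state equation for the mean squared error under an arbitrary gain, minimize over the last gain, and show that the stepwise minima give a global minimum. To reach the closed recursion, [1] then eliminates the state by a calculation, separate for each algorithm, which is left to the reader.

Here we run two gain sequences on the same data and compute the *inner product* of their errors. If one of the sequences is Markl's, this product does not depend on the other. That observation replaces the state equation, the minimization and the passage from local to global optimality. The elimination is also avoided, because the gain is a quotient whose numerator and denominator each change by an explicit factor. The gaussian constants, obtained in [1] through angular integrals and gamma functions, need only one integration by parts.

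The tools are classical. Orthogonality as a certificate of least mean squared error is familiar from linear filtering [5], and the moments in Lemma 2.1 are textbook facts. The cross-correlation of the errors of two filters is a basic quantity in the theory of combinations of adaptive filters [6, 7]. The closest antecedent of our argument is the observation reported in [7, Section III], based on approximate steady-state formulas, that combining two LMS filters cannot improve on the optimally tuned one. We have not found the exact finite-time identity (4.4), or its use to prove Markl's theorem, in earlier work.

Section 2 describes the model, and Section 3 defines optimality and computes two inner products. The theorem is stated and proved in Section 4. Section 5, which the proof does not use, applies the same induction to more general situations.

## 2. THE IDENTIFICATION MODEL

An unknown vector $\mathbf b\in\mathbb R^n$ is observed through

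$$y_t=\mathbf z_t^{\mathrm T}\mathbf b+\eta_t,\qquad t=1,2,\ldots,\tag{2.1}$$

where $\mathbf z_t$ is the input and $\eta_t$ the noise. With $|\cdot|$ the Euclidean norm, both estimators can be written as

$$\hat{\mathbf b}_t=\hat{\mathbf b}_{t-1}+\varkappa_t\,(y_t-\mathbf z_t^{\mathrm T}\hat{\mathbf b}_{t-1})\,\mathbf h_t,\qquad
\mathbf h_t=\begin{cases}\mathbf z_t&\text{for SSA},\\ \mathbf z_t/|\mathbf z_t|^2&\text{for NSA}.\end{cases}\tag{2.2}$$

We work under the following conditions.

1) The inputs are independent with distribution $N(\mathbf 0,\sigma_z^2\mathbf I)$, $\sigma_z^2>0$. The dimension $n$ is arbitrary for SSA, and $n>2$ for NSA.
2) The sequence $\{\eta_t\}$ is independent of the sequence $\{\mathbf z_t\}$, and $\mathsf E\{\eta_t^2\}=\sigma_\eta^2<\infty$.
3) The vectors $\mathbf b,\hat{\mathbf b}_0$ and the real gains $\varkappa_t$ are non-random.

In [1] the noise is also required to be centred and uncorrelated. We need neither property.

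**Lemma 2.1.** For $\mathbf z=\mathbf z_t$ and $\mathbf h=\mathbf h_t$,

$$\mathsf E\{\mathbf h\mathbf z^{\mathrm T}\}=A\mathbf I,\qquad \mathsf E\{|\mathbf h|^2\mathbf z\mathbf z^{\mathrm T}\}=B\mathbf I,\qquad \sigma_\eta^2\,\mathsf E\{|\mathbf h|^2\}=C,\tag{2.3}$$

where

$$\begin{aligned}
&A=\sigma_z^2,&&B=(n+2)\sigma_z^4,&&C=n\sigma_z^2\sigma_\eta^2&&\text{for SSA},\\
&A=\frac1n,&&B=\frac1n,&&C=\frac{\sigma_\eta^2}{(n-2)\sigma_z^2}&&\text{for NSA}.
\end{aligned}\tag{2.4}$$

**Proof.** The distribution of $\mathbf z$ is invariant under sign changes and permutations of the coordinates. Hence both matrices are multiples of $\mathbf I$, and it suffices to find their traces. Put $m_k=\mathsf E\{|\mathbf z|^k\}$. The triple $(nA,\,nB,\,\mathsf E\{|\mathbf h|^2\})$ is $(m_2,m_4,m_2)$ for SSA and $(1,1,m_{-2})$ for NSA.

The density of $|\mathbf z|$ is proportional to $r^{n-1}e^{-r^2/2\sigma_z^2}$. For $k>-n$, integration by parts gives

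$$\int_0^\infty r^{n+k+1}e^{-r^2/2\sigma_z^2}\,\mathrm dr=(n+k)\,\sigma_z^2\int_0^\infty r^{n+k-1}e^{-r^2/2\sigma_z^2}\,\mathrm dr,$$

that is, $m_{k+2}=(n+k)\sigma_z^2m_k$. Use $m_0=1$, and take $k=0,2$ for SSA and $k=-2$ for NSA. □

## 3. CONTROL OF THE ESTIMATION PROCESS

For square-integrable random vectors write $\langle\mathbf x,\mathbf x'\rangle=\mathsf E\{\mathbf x^{\mathrm T}\mathbf x'\}$ and $\|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle$. A *control* is a sequence of gains $\{\varkappa_t\}$. It determines the errors $\mathbf d_t=\mathbf b-\hat{\mathbf b}_t$ and the *trajectory* $S_t=\|\mathbf d_t\|^2$. All controls are run from the same $\hat{\mathbf b}_0$ and on the same data.

Following [1], a control with trajectory $\{S_t^*\}$ is called *globally optimal* if every other control satisfies $S_t\ge S_t^*$ for all $t$, with strict inequality for at least one $t$.

By (2.1) and (2.2),

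$$\mathbf d_t=\mathbf d_{t-1}-\varkappa_t\,\mathbf u_t(\mathbf d_{t-1}),\qquad\text{where}\quad \mathbf u_t(\mathbf x)=(\mathbf z_t^{\mathrm T}\mathbf x+\eta_t)\,\mathbf h_t.\tag{3.1}$$

**Lemma 3.1.** Let $\mathbf x,\mathbf x'$ be square-integrable, and let $\mathbf z_t$ be independent of $(\mathbf x,\mathbf x',\eta_t)$. Then $\mathbf u_t(\mathbf x)$ is square-integrable and

$$\langle\mathbf u_t(\mathbf x),\mathbf x'\rangle=A\langle\mathbf x,\mathbf x'\rangle,\qquad
\langle\mathbf u_t(\mathbf x),\mathbf u_t(\mathbf x')\rangle=B\langle\mathbf x,\mathbf x'\rangle+C.\tag{3.2}$$

**Proof.** Square-integrability follows from independence, since $|\mathbf h_t||\mathbf z_t|$ and $|\mathbf h_t|$ are square-integrable. In each product, average over $\mathbf z_t$ first. The terms linear in $\eta_t$ are odd in $\mathbf z_t$ and vanish. The remaining terms are, respectively,

$$\mathbf x'^{\mathrm T}(\mathbf h_t\mathbf z_t^{\mathrm T})\,\mathbf x\qquad\text{and}\qquad \mathbf x^{\mathrm T}(|\mathbf h_t|^2\mathbf z_t\mathbf z_t^{\mathrm T})\,\mathbf x'+\eta_t^2|\mathbf h_t|^2.$$

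Now apply (2.3). □

Under any control, $\mathbf d_{t-1}$ is a function of the noise and of $\mathbf z_1,\ldots,\mathbf z_{t-1}$, and it is square-integrable by induction. The lemma therefore applies to the errors of any two controls at time $t-1$.

## 4. THE OPTIMAL CONTROL

If $S_0=\sigma_\eta^2=0$, every control gives zero error and Markl's formula for the first gain reads $0/0$. We exclude only this case.

**Theorem 4.1.** Assume the conditions of Section 2 and $S_0+\sigma_\eta^2>0$. Then the control

$$\varkappa_1^*=\frac{AS_0}{BS_0+C},\qquad \varkappa_{t+1}^*=\frac{1-A\varkappa_t^*}{1-B\varkappa_t^{*2}}\,\varkappa_t^*\tag{4.1}$$

is well defined and globally optimal. Explicitly, by (2.4),

$$\varkappa_1^*=\frac{S_0}{(n+2)\sigma_z^2S_0+n\sigma_\eta^2},\qquad
\varkappa_{t+1}^*=\frac{1-\sigma_z^2\varkappa_t^*}{1-(n+2)\sigma_z^4\varkappa_t^{*2}}\,\varkappa_t^*\qquad\text{for SSA},\tag{4.2}$$

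$$\varkappa_1^*=\frac{(n-2)\sigma_z^2S_0}{(n-2)\sigma_z^2S_0+n\sigma_\eta^2},\qquad
\varkappa_{t+1}^*=\frac{n-\varkappa_t^*}{n-\varkappa_t^{*2}}\,\varkappa_t^*\qquad\text{for NSA}.\tag{4.3}$$

Moreover, if $\mathbf d_t^*$ denotes the error under this control, then for every control and every $t$,

$$S_t=S_t^*+\|\mathbf d_t-\mathbf d_t^*\|^2.\tag{4.4}$$

**Proof.** Starting from $P_0=S_0$, define

$$V_t=BP_{t-1}+C,\qquad \varkappa_t^*=\frac{AP_{t-1}}{V_t},\qquad P_t=(1-A\varkappa_t^*)P_{t-1}.\tag{4.5}$$

At each step $A\varkappa_t^*\le A^2/B<1$. Thus $P_t$ remains a positive multiple of $S_0$, and all $V_t$ are positive. From $t$ to $t+1$ the numerator of the gain is multiplied by $1-A\varkappa_t^*$, and the denominator becomes

$$V_{t+1}=V_t-B\varkappa_t^*\,AP_{t-1}=(1-B\varkappa_t^{*2})\,V_t.$$

So (4.5) defines exactly the control (4.1).

We claim that

$$\langle\mathbf d_t,\mathbf d_t^*\rangle=P_t\qquad\text{for every control.}\tag{4.6}$$

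This holds for $t=0$. Assume it for $t-1$. Since $\mathbf d_t^*=\mathbf d_{t-1}^*-\varkappa_t^*\mathbf u_t(\mathbf d_{t-1}^*)$, Lemma 3.1 gives

$$\begin{aligned}
\langle\mathbf d_{t-1},\mathbf d_t^*\rangle&=P_{t-1}-\varkappa_t^*AP_{t-1}=P_t,\\
\langle\mathbf u_t(\mathbf d_{t-1}),\mathbf d_t^*\rangle&=AP_{t-1}-\varkappa_t^*V_t=0.
\end{aligned}\tag{4.7}$$

By (3.1), the claim follows for $t$, whatever the value of $\varkappa_t$.

Applied to the control $\{\varkappa_t^*\}$ itself, (4.6) says that $S_t^*=P_t$. Therefore $\|\mathbf d_t-\mathbf d_t^*\|^2=S_t-2P_t+P_t=S_t-S_t^*$. This is (4.4), and it gives $S_t\ge S_t^*$. At the first time $t$ with $\varkappa_t\ne\varkappa_t^*$, we have

$$S_t-S_t^*=\|(\varkappa_t^*-\varkappa_t)\,\mathbf u_t(\mathbf d_{t-1}^*)\|^2=(\varkappa_t-\varkappa_t^*)^2\,V_t>0.\qquad\square$$

Formulas (4.2) and (4.3) are (5.4)–(5.7) of [1], so Theorem 5.1 of [1] is proved. Two further conclusions of that paper can be read off.

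1) The last display shows that $\varkappa_t^*$ is the unique best gain for step $t$ once $\varkappa_1^*,\ldots,\varkappa_{t-1}^*$ have been used. Thus the locally optimal control is the globally optimal one, which is Theorem 3.2 of [1].

2) A control that departs from the optimal one stays strictly worse at all later times. Indeed, put $\mathbf e_t=\mathbf d_t-\mathbf d_t^*$. Then

$$\mathbf e_t=\big[\mathbf e_{t-1}-\varkappa_t\big(\mathbf u_t(\mathbf d_{t-1})-\mathbf u_t(\mathbf d_{t-1}^*)\big)\big]+(\varkappa_t^*-\varkappa_t)\,\mathbf u_t(\mathbf d_{t-1}^*).$$

The two summands are orthogonal by (3.2), because $\langle\mathbf e_{t-1},\mathbf d_{t-1}^*\rangle=0$. Evaluating the norm of the first by (3.2) gives

$$\|\mathbf e_t\|^2\ge(1-2A\varkappa_t+B\varkappa_t^2)\,\|\mathbf e_{t-1}\|^2\ge(1-A^2/B)\,\|\mathbf e_{t-1}\|^2.$$

## 5. SOME GENERALISATIONS

The first two extensions are those considered in [1, Section 6]. The third enlarges the class of competing estimators.

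1) *Other input distributions.* Sections 3 and 4 use only that the inputs are independent, that $\mathbf z_t$ and $-\mathbf z_t$ have the same distribution, and that (2.3) holds with finite expectations and $0<A^2<B$.

Suppose the coordinates of the inputs are independent, symmetric and identically distributed, with variance $\sigma_z^2$ and fourth moment $(1+\beta)\sigma_z^4$, where $n+\beta>1$. Then $m_4=n(n+\beta)\sigma_z^4$. The symmetry argument of Lemma 2.1 still applies, so the optimal control of SSA is (4.2) with $n+\beta$ in place of $n+2$.

For NSA with such coordinates taking the values $\pm\sigma_z$, and $n\ge2$, the optimal control is (4.1) with $A=B=1/n$ and $C=\sigma_\eta^2/(n\sigma_z^2)$.

2) *A time-variant system.* Return to gaussian inputs and let $\sigma_\eta^2>0$. Replace $\mathbf b$ in (2.1) by $\mathbf b_t=\mathbf b_{t-1}+\mathbf g_t$, with $\mathbf b_0$ non-random. Suppose that $\{\mathbf g_t\}$ is centred, uncorrelated in time and independent of the pair $(\{\mathbf z_t\},\{\eta_t\})$, with $\|\mathbf g_t\|^2=\gamma$.

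The error $\mathbf d_t=\mathbf b_t-\hat{\mathbf b}_t$ satisfies (3.1) with $\mathbf d_{t-1}+\mathbf g_t$ in place of $\mathbf d_{t-1}$. For fixed inputs and noise, $\mathbf d_{t-1}$ is affine in $\mathbf g_1,\ldots,\mathbf g_{t-1}$, so $\langle\mathbf d_{t-1},\mathbf g_t\rangle=0$ under every control. The proof of (4.4) and of global optimality therefore goes through with $P_{t-1}+\gamma$ in place of $P_{t-1}$ in (4.5) and (4.7). The numerator and denominator of the next gain are now

$$A(P_t+\gamma)=(1-A\varkappa_t^*)\,\varkappa_t^*V_t+A\gamma,\qquad V_{t+1}=(1-B\varkappa_t^{*2})\,V_t+B\gamma.$$

For NSA we have $A=B=1/n$ and hence $C=(1-\varkappa_t^*)V_t$. With $D=\gamma/C$ we obtain

$$\varkappa_1^*=\frac{S_0+\gamma}{S_0+\gamma+nC},\qquad
\varkappa_{t+1}^*=\frac{(n-\varkappa_t^*)\varkappa_t^*+(1-\varkappa_t^*)D}{n-\varkappa_t^{*2}+(1-\varkappa_t^*)D},\tag{5.1}$$

which is Theorem 6.2 of [1].

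3) *Estimators with memory.* For the constant system (2.1), allow all past corrections to be reweighted at every step:

$$\hat{\mathbf b}_t=\hat{\mathbf b}_0+\sum_{s=1}^t\varkappa_{t,s}\,(y_s-\mathbf z_s^{\mathrm T}\hat{\mathbf b}_{s-1})\,\mathbf h_s,\tag{5.2}$$

with arbitrary non-random real $\varkappa_{t,s}$. This class includes heavy-ball momentum started at rest.

**Theorem 5.1.** Under the assumptions of Theorem 4.1, fix one of the two choices of $\mathbf h_t$. Then every affine combination, with non-random coefficients, of the estimates $\hat{\mathbf b}_0,\ldots,\hat{\mathbf b}_t$ from (5.2) has mean squared error at least the corresponding $S_t^*$.

**Proof.** Let $\mathbf d_s$ be the errors of (5.2), and put

$$L_t=\mathbf d_0+\operatorname{span}_{\mathbb R}\{\mathbf u_1(\mathbf d_0),\ldots,\mathbf u_t(\mathbf d_{t-1})\}.$$

This affine space of random vectors contains $\mathbf d_0,\ldots,\mathbf d_t$ and their affine combinations. We show that $\langle\mathbf x,\mathbf d_t^*\rangle=P_t$ for all $\mathbf x\in L_t$. This is clear for $t=0$. If it holds for $t-1$, then (4.7) is valid with any element of $L_{t-1}$ in place of $\mathbf d_{t-1}$. Since $L_t=L_{t-1}+\mathbb R\,\mathbf u_t(\mathbf d_{t-1})$, it holds for $t$. Consequently $\|\mathbf x\|^2=S_t^*+\|\mathbf x-\mathbf d_t^*\|^2$ on $L_t$. □

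## 6. CONCLUSION

Markl's gain makes the new error orthogonal both to its own correction and to the correction of every competing control. The two lines (4.7) express this fact, and they give global optimality together with the exact loss (4.4) of any other control. The argument depends on independent inputs and on the matrices in (2.3) being multiples of the identity. It makes no claim about correlated inputs or about gains chosen from the observed data.
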